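\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\bk}{\mathbf k}
\newcommand{\bl}{\mathbf l}
\newcommand{\bB}{\mathbf B}
\newcommand{\lto}{\rightsquigarrow}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title[Bulk linear statistics without kernel expansions]{Bulk linear statistics for the Bochner-Schr\"odinger operator without kernel expansions}
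\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $L$ be a Hermitian line bundle with non-degenerate curvature over a Riemannian manifold, both of bounded geometry, and let $H_p=\frac1p\Delta^{L^p}+V$, with $V$ smooth and bounded below. We give a short proof of Kordyukov's asymptotic formulas for the mean and the variance of linear statistics of the determinantal process defined by the spectral projection of $H_p$ on a bounded interval. Test functions are integrable for the mean, and $C^1$ with compact support for the variance. The proof uses neither an expansion nor off-diagonal decay of the kernel, and it needs no spectral gap: the endpoints of the interval only have to avoid the local Landau levels on the support of the test function. Under the hypotheses of the variance formula, a central limit theorem follows, for surfaces as well as in higher dimensions.
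\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}
Throughout, $(X,g)$ is a connected complete Riemannian manifold of dimension $2n$, with volume form $dv_X$, and $L\to X$ is a Hermitian line bundle with a Hermitian connection of curvature $R^L$. Both have bounded geometry: the injectivity radius $r_X$ is positive, and the curvatures of $X$ and $L$ are bounded together with all their covariant derivatives. The form $\bB=iR^L$ is assumed non-degenerate, and $V\in C^\infty(X,\RR)$ is bounded below. For $p\in\NN$, the Bochner-Schr\"odinger operator
\[
H_p=\frac1p\big(\nabla^{L^p}\big)^*\nabla^{L^p}+V
\]
is essentially self-adjoint on $C_c^\infty(X,L^p)$, and we identify it with its closure.

At each $x\in X$, choose an orthonormal frame $(e_j)$, with dual frame $(e^j)$, in which
\[
\bB_x=\sum_{m=1}^n a_m(x)\,e^{2m-1}\wedge e^{2m},\qquad 0<a_1(x)\le\dots\le a_n(x).
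\]
The functions $a_m$ are continuous, and $\Omega_\bB:=\bB^n/n!=a_1\cdots a_n\,dv_X$. The local Landau levels at $x$ are the numbers
\[
\Lambda_\bk(x)=\sum_{m=1}^n(2k_m+1)a_m(x)+V(x),\qquad \bk\in\ZZ_+^n,
\]
and $\Sigma_x$ denotes the set they form. Fix a bounded interval $I=(\alpha,\beta)$ and put
\[
U=\{x\in X:\alpha,\beta\notin\Sigma_x\},\qquad
\cK_I(x)=\{\bk\in\ZZ_+^n:\Lambda_\bk(x)\in I\}.
\]
We call $U$ the bulk. Since $\Lambda_\bk\to\infty$ locally uniformly as $|\bk|\to\infty$, the bulk is open, and the finite set $\cK_I(x)$ is locally constant on it.

The spectral projection $P_{p,I}=1_I(H_p)$ has a smooth kernel, so it defines a determinantal point process on $X$. The linear statistic $\cN_p[f]$ is the sum of the values of $f$ at the points of this process.

\begin{remark}
The setting of Kordyukov \cite{Kor26} is the case $U=X$, in which $\cK_I$ is constant. The lower bound on $V$ is then no restriction. Indeed, some $\Lambda_\bk$ exceeds $\beta$ at one point, hence everywhere by connectedness, and the $a_m$ are bounded.
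\end{remark}

\subsection{Statement of the main results}
Let $\epsilon_1,\dots,\epsilon_n$ be the standard basis of $\ZZ^n$. For $x\in U$, set
\begin{equation}\label{e:alpha}
\theta_m(\bk)=1_{\cK_I(x)}(\bk+\epsilon_m)-1_{\cK_I(x)}(\bk),\qquad
\alpha_m=\sum_{\bk\in\ZZ_+^n}(k_m+1)\,\theta_m(\bk)^2,
\end{equation}
and
\[
|df(x)|_I^2=\sum_{m=1}^n\frac{\alpha_m}{a_m(x)}\Big(df(e_{2m-1})^2+df(e_{2m})^2\Big).
\]
By Lemma~\ref{l:model} below, this does not depend on the frame. The $\alpha_m$ are the coefficients used in \cite{Kor26}; see Section~\ref{s5}.

\begin{thm}\label{t:main}
If $f\in L^1(X,dv_X)$ is real-valued, then $\cN_p[f]$ has finite expectation for every $p$. If in addition $f$ vanishes outside $U$, then, as $p\to\infty$,
\begin{equation}\label{e:mean}
\EE[\cN_p[f]]=\frac{p^n}{(2\pi)^n}\int_U|\cK_I|\,f\,\Omega_\bB+o(p^n).
\end{equation}
If $f\in C^1_c(U,\RR)$, then
\begin{equation}\label{e:var}
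\VV[\cN_p[f]]=\frac1{4\pi}\frac{p^{n-1}}{(2\pi)^{n-1}}\int_U|df|_I^2\,\Omega_\bB+o(p^{n-1}).
\end{equation}
\end{thm}

For $U=X$ this is \cite[Theorem 1.2]{Kor26}. The next two statements contain Theorems 1.3 and 1.4 of that paper. When $X$ is compact, we write $N_p$ for the rank of $P_{p,I}$ and $\Vol_\bB(X)=\int_X\Omega_\bB$.

\begin{thm}[Law of Large Numbers]\label{t:lln}
Suppose that $X$ is compact, $U=X$ and $\cK_I\ne\emptyset$. For real-valued $f\in L^\infty(X)$,
\[
\frac{\cN_p[f]}{N_p}\to\frac1{\Vol_\bB(X)}\int_Xf\,\Omega_\bB\quad\text{in probability.}
\]
\end{thm}

\begin{thm}[Central Limit Theorem]\label{t:clt}
Let $n\ge1$ and $f\in C_c^1(U,\RR)$. Then $p^{(1-n)/2}(\cN_p[f]-\EE[\cN_p[f]])$ converges in distribution to the centered, possibly degenerate, normal law with variance
\[
\sigma_f^2=\frac1{2(2\pi)^n}\int_U|df|_I^2\,\Omega_\bB.
\]
If $X$ is compact, $U=X$ and $\cK_I\neq\emptyset$, the same holds with $N_p^{\frac1{2n}-\frac12}$ in place of $p^{(1-n)/2}$ and with the variance
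\[
\frac1{4\pi}\big(|\cK_I|\Vol_\bB(X)\big)^{-(n-1)/n}\int_X|df|_I^2\,\Omega_\bB.
\]
\end{thm}

\subsection{Discussion and related works}
Gaussian fluctuations governed by a Dirichlet integral were found by Rider and Vir\'ag \cite{RV07} for the Ginibre process, by Berman \cite{Berman18} for holomorphic sections of line bundles, and by Haimi and Wennman \cite{HW19} for polyanalytic Ginibre ensembles. For compact $X=U$ and $f=1$, formula \eqref{e:mean} is a case of Demailly's Weyl law \cite{Demailly85}.

Kordyukov's proof of Theorem~\ref{t:main} for $U=X$ rests on three theorems of \cite{Kor22}: localization of the spectrum of $H_p$, exponential decay of the kernel of $P_{p,I}$, and the full off-diagonal expansion of that kernel. He deduces the limit theorems with the help of Demailly's law and of a theorem of Soshnikov \cite{Soshnikov02}, which applies when $n\ge2$. His later note \cite{Kor26b} relies on the same kernel estimates.

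None of these results is used here. The variance is half the squared Hilbert-Schmidt norm of $[f,P_{p,I}]$, and we compute this norm in two steps.
\begin{enumerate}
\item A sum rule bounds the energy of the commutator in terms of its norm. As a result, the norm can be read off, up to an error $O(\delta)$ after normalization, from the action of the commutator on bump sections of width $\delta/\sqrt p$ centered in $\supp f$ (Lemmas~\ref{l:sum} and~\ref{l:test}).
\item A bump is a sum of approximate eigensections of $H_p$. The action of $P_{p,I}$ on each of them is given by a divided difference of the function $1_I$ (Proposition~\ref{p:local}).
\end{enumerate}
Besides textbook material, we need only the diamagnetic inequality and the diagonal upper bound for the scalar heat kernel, which give $P_{p,I}(x,x)\le Cp^n$. Unlike the kernel expansion, the argument gives no pointwise asymptotics and no rate of convergence.

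Several ingredients are borrowed. Rescaling in normal coordinates and the ladder operators of the model are standard; see \cite{DLM06} and \cite[Chapter 4]{MM07}. Leading terms of Bergman kernels are obtained by elementary scaling arguments in \cite{Berman18,Chiang23}, and Charles \cite{Charles24} uses localized approximate eigensections for magnetic Laplacians. Lemma~\ref{l:sum} is a form of the Thomas-Reiche-Kuhn sum rule, derived from the IMS localization formula \cite{CFKS87}. Lemma~\ref{l:laplace} follows the approach of Deleporte and Lambert, who control Laplace transforms by Hilbert-Schmidt norms of commutators \cite{DL23} and give an elementary proof of a bulk central limit theorem in the plane \cite[Section 4]{DL25}. We write the error in terms of covariances, so that \eqref{e:var} alone implies Theorem~\ref{t:clt}.

Section~\ref{s2} contains the probabilistic facts and Section~\ref{s3} the analysis. The theorems are proved in Section~\ref{s4}. Section~\ref{s5} comments on the coefficients $\alpha_m$.

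\section{Determinantal point processes}\label{s2}

We write $\|\cdot\|_2$ for the Hilbert-Schmidt norm and identify functions with multiplication operators. Let $P$ be an orthogonal projection in $L^2(X,L^p)$ with smooth kernel, and let $Q=1-P$. There is a unique point process with correlation functions $\det(P(x_i,x_j))$. Its linear statistics satisfy the following standard identities; see \cite{Soshnikov00,Soshnikov02}, and \cite{Berman18} for line bundles. First,
\begin{equation}\label{e:E}
\EE[\cN[f]]=\int_XP(x,x)f(x)\,dv_X(x)
\end{equation}
whenever the integral converges absolutely. If $f$ is real, bounded and compactly supported, then $fP$ is Hilbert-Schmidt, $\EE[\cN[f]]=\Tr(PfP)$, and
\begin{gather}
\VV[\cN[f]]=\tfrac12\|[f,P]\|_2^2=\|QfP\|_2^2,\label{e:V}\\
\EE\big[e^{\cN[f]}\big]=\det\big(1+P(e^f-1)P\big).\label{e:det}
\end{gather}
The following lemma is needed only for Theorem~\ref{t:clt}.

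\begin{lem}\label{l:laplace}
For such $f$, put $v=\VV[\cN[f]]$ and
\[
W=8\Cov(\cN[f],\cN[f^3])-6\VV[\cN[f^2]].
\]
Then $W\ge0$ and, for all $t\in\RR$,
\[
\Big|\log\EE\big[e^{t(\cN[f]-\EE[\cN[f]])}\big]-\frac{t^2}2v\Big|\le\frac{|t|^3}6\,e^{2|t|\|f\|_\infty}\sqrt{vW}.
\]
\end{lem}

\begin{proof}
The identity $(a-b)^4=4(a-b)(a^3-b^3)-3(a^2-b^2)^2$ and the polarized form of \eqref{e:V} give
\[
W=\iint|P(x,y)|^2(f(x)-f(y))^4\,dv_X(x)\,dv_X(y).
\]
Let $R_t=[P,e^{tf}]-te^{tf}[P,f]$. Taylor's formula for the exponential, applied to the kernel of $R_t$, shows that $\|R_t\|_2\le\frac12t^2e^{|t|\|f\|_\infty}\sqrt W$.

The operator $S_t=Pe^{tf}P$ on $\Ran P$ satisfies $S_t\ge e^{-|t|\|f\|_\infty}$, and $Pe^{tf}Q=tS_tPfQ+PR_tQ$. Hence, by \eqref{e:det},
\begin{align*}
\frac d{dt}\log\EE\big[e^{t\cN[f]}\big]&=\Tr\big(S_t^{-1}Pe^{tf}(P+Q)fP\big)\\
&=\EE[\cN[f]]+tv+\Tr\big(S_t^{-1}PR_tQfP\big).
\end{align*}
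The last trace has modulus at most $e^{|t|\|f\|_\infty}\|R_t\|_2\sqrt v$. Now integrate in $t$.
\end{proof}

\section{Asymptotic behavior of the spectral projection}\label{s3}

Shifting $V$ and $I$ by the same constant, we assume that $V\ge0$ and $\beta>0$. We write $H=H_p$, $P=P_{p,I}$, $Q=1-P$ and $\nabla=\nabla^{L^p}$. We fix $f\in C_c^1(U,\RR)$ and put $K=\supp f$. Constants $C$ are independent of $p$, of the base point $x\in K$, and of the width $\delta$ introduced below. Constants $C_\delta$ may also depend on $\delta$.

\subsection{Estimates for fixed $p$}
Let $\Delta\ge0$ be the scalar Laplacian of $X$ and $h_\tau(x,y)$ its heat kernel. We use two classical facts. The first is the diamagnetic inequality $|e^{-H}s|\le e^{-\Delta/p}|s|$ for $s\in L^2(X,L^p)$, valid because $V\ge0$; see \cite{HSU80} and \cite[Chapter VII]{Guneysu17}. The second is that, under bounded geometry, $h_\tau(x,x)\le C\tau^{-n}$ for all $x\in X$ and $0<\tau\le2$; see \cite{CLY81}.

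For $s\in\Ran P$, write $s=e^{-H}(e^Hs)$. The Cauchy-Schwarz inequality gives $|s(x)|^2\le h_{2/p}(x,x)e^{2\beta}\|s\|^2$. Taking the supremum over unit vectors $s$, we get
\begin{equation}\label{e:diag}
P(x,x)\le Cp^n\quad\text{for all }x\in X.
\end{equation}

\begin{lem}\label{l:sum}
We have
\[
\|H^{1/2}fP\|_2^2\le Cp^n,\qquad \|H^{1/2}[f,P]\|_2^2\le\beta\|[f,P]\|_2^2+Cp^{n-1}.
\]
\end{lem}

\begin{proof}
Every $s\in\Ran P$ is smooth, and
\[
|\nabla(fs)|^2=\operatorname{Re}\langle\nabla s,\nabla(f^2s)\rangle+|df|^2|s|^2.
\]
Therefore $\|H^{1/2}fs\|^2=\operatorname{Re}\langle Hs,f^2s\rangle+p^{-1}\||df|s\|^2$. The operator $M=H^{1/2}P$ is self-adjoint, with $\|M\|^2\le\beta$. Summing over an orthonormal basis of $\Ran P$, we obtain
\[
\|H^{1/2}fP\|_2^2=\|fM\|_2^2+E,\qquad E=\frac1p\int_X|df(x)|^2P(x,x)\,dv_X(x).
\]
By \eqref{e:diag}, $E\le Cp^{n-1}$ and $\|fM\|_2^2\le Cp^n$, which is the first claim.

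The operators $PH^{1/2}fP=MfP$ and $PfM$ are adjoint to each other. Subtracting their common squared norm from the two sides leaves
\[
\|H^{1/2}QfP\|_2^2=\|QfM\|_2^2+E.
\]
Since $[f,P]=QfP-PfQ$, it follows that
\[
\|H^{1/2}[f,P]\|_2^2=2\|QfM\|_2^2+E\le2\beta\|QfP\|_2^2+E=\beta\|[f,P]\|_2^2+E.\qedhere
\]
\end{proof}

Around a point $x$, use the normal coordinates $Y\in T_xX\cong\RR^{2n}$ given by the frame $(e_j)$, and write $dv_X=\kappa(Y)\,dY$. Trivialize $L$ by parallel transport of a unit vector of $L_x$ along the rays. Fix $0<r<r_X/2$ and a smooth real radial cutoff $\chi$, equal to $1$ for $|Y|\le r$ and to $0$ for $|Y|\ge2r$. Define $J=J_{p,x}:L^2(T_xX)\to L^2(X,L^p)$ by
\[
(Jw)(Y)=p^{n/2}\,\frac{\chi(Y)}{\kappa(Y)}\,w(\sqrt p\,Y).
\]
For $0<\delta\le r$, let $\phi=\phi_\delta\ge0$ be a smooth radial function on $\RR^{2n}$ with integral $1$, supported in $\{|Z|\le\delta\}$. Up to a constant phase, the section $J_{p,x}\phi$ is independent of the frames and depends continuously on $x$.

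\begin{lem}\label{l:test}
If $T$ and $H^{1/2}T^*$ are Hilbert-Schmidt operators in $L^2(X,L^p)$, then
\[
\bigg|\,\|T1_K\|_2-\Big(p^n\int_K\|TJ_{p,x}\phi\|^2\,dv_X(x)\Big)^{1/2}\bigg|\le\delta\,\|H^{1/2}T^*\|_2.
\]
\end{lem}

\begin{proof}
Let $s\in C_c^\infty(X,L^p)$. In the trivialization at $x$,
\[
p^{n/2}\langle s,J_{p,x}\phi\rangle=\int_{T_xX}s(Z/\sqrt p)\,\phi(Z)\,dZ.
\]
Along the rays, covariant derivatives are ordinary derivatives. So the fundamental theorem of calculus and the Cauchy-Schwarz inequality give
\[
\big(|s(x)|-p^{n/2}|\langle s,J_{p,x}\phi\rangle|\big)^2
\le\frac{\delta^2}p\int_0^1\!\!\int_{T_xX}|\nabla s|^2\Big(\exp_x\frac{\tau Z}{\sqrt p}\Big)\phi(Z)\,dZ\,d\tau.
\]
By Liouville's theorem, the geodesic flow preserves the measure $\phi(Z)\,dZ\,dv_X(x)$ on $TX$. Hence
\[
\int_X\big(|s(x)|-p^{n/2}|\langle s,J_{p,x}\phi\rangle|\big)^2dv_X(x)\le\frac{\delta^2}p\|\nabla s\|^2\le\delta^2\|H^{1/2}s\|^2.
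\]
By density and Fatou's lemma, this extends to the domain of $H^{1/2}$. Apply it to $s=T^*s_j$, where $(s_j)$ is an orthonormal basis of $L^2(X,L^p)$. Then sum over $j$ and use the triangle inequality in $L^2(K\times\NN)$.
\end{proof}

\subsection{The model operator}
Fix $x\in K$. In $L^2(T_xX)$, consider
\[
\cH=-\sum_{j=1}^{2n}\Big(\partial_{Z_j}-\frac i2\bB_x(Z,e_j)\Big)^2+V(x),\qquad \cP=1_I(\cH).
\]
Put $\rho=\rho(x)=(2\pi)^{-n}a_1\cdots a_n$ and
\[
\zeta_m=\sqrt{a_m/2}\,(Z_{2m-1}+iZ_{2m}),\quad
b_m=\partial_{\bar\zeta_m}+\tfrac12\zeta_m,\quad
c_m=\partial_{\zeta_m}+\tfrac12\bar\zeta_m.
\]
Then $[b_m,b_m^*]=[c_m,c_m^*]=1$, all other pairs among these operators and their adjoints commute, and
\[
\cH=\sum_ma_m(2b_m^*b_m+1)+V(x),\qquad \zeta_m=b_m+c_m^*.
\]
The Hermite functions
\[
u_{\bk,\bl}=\Big(\frac{\rho}{\bk!\,\bl!}\Big)^{1/2}(b^*)^\bk(c^*)^\bl e^{-|\zeta|^2/2},\qquad\bk,\bl\in\ZZ_+^n,
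\]
form an orthonormal basis, and $\cH u_{\bk,\bl}=\Lambda_\bk(x)u_{\bk,\bl}$. Rotating $\zeta_m$ through an angle $\vartheta$ multiplies $u_{\bk,\bl}$ by $e^{i(l_m-k_m)\vartheta}$. As $\phi$ is radial, its expansion therefore has the form
\[
\phi=\sum_\bk\gamma_\bk u_{\bk,\bk}.
\]

Set $\|w\|_*=\sum_{|\mu|\le3,\,|\nu|\le2}\|Z^\mu\partial^\nu w\|$. Each $Z_j$ and $\partial_{Z_j}$ is a linear combination of the $b_m,c_m,b_m^*,c_m^*$, so $\|u_{\bk,\bk}\|_*\le C(1+|\bk|)^{5/2}$. Moreover, $|\gamma_\bk|\le\Lambda_\bk(x)^{-N}\|\cH^N\phi\|$ for every $N$. Thus
\begin{equation}\label{e:summable}
\sum_\bk|\gamma_\bk|\,\|u_{\bk,\bk}\|_*\le C_\delta.
\end{equation}

\begin{lem}\label{l:model}
Let $\ell$ be the linear function $df(x)$ on $T_xX$. As $\delta\to0$, uniformly in $x\in K$,
\[
\|\cP\phi\|^2\to\rho(x)|\cK_I(x)|,\qquad\|[\ell,\cP]\phi\|^2\to\rho(x)|df(x)|_I^2.
\]
\end{lem}

\begin{proof}
Evaluate the identity
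\[
\zeta_mu_{\bk+\epsilon_m,\bk}=\sqrt{k_m+1}\,(u_{\bk,\bk}+u_{\bk+\epsilon_m,\bk+\epsilon_m})
\]
at the origin. By induction, $|u_{\bk,\bk}(0)|^2=\rho$ for all $\bk$. Hence $|\gamma_\bk|^2\to\rho$ for each $\bk$, uniformly on $K$. Only finitely many $\bk$ occur in the sets $\cK_I(x)$, $x\in K$, so the first limit follows.

Write $\ell=\sum_m(\bar\eta_m\zeta_m+\eta_m\bar\zeta_m)$, where $\eta_m=(\ell(e_{2m-1})+i\ell(e_{2m}))/\sqrt{2a_m}$. Since $c_m$ and $c_m^*$ commute with $\cP$,
\begin{align*}
[\ell,\cP]\phi&=\sum_m[\bar\eta_mb_m+\eta_mb_m^*,\cP]\phi\\
&=\sum_{m,\bk}\theta_m(\bk)\sqrt{k_m+1}\,\big(\bar\eta_m\gamma_{\bk+\epsilon_m}u_{\bk,\bk+\epsilon_m}-\eta_m\gamma_\bk u_{\bk+\epsilon_m,\bk}\big).
\end{align*}
This is a finite combination of distinct basis vectors. Its squared norm tends to $2\rho\sum_m\alpha_m|\eta_m|^2=\rho|df(x)|_I^2$.
\end{proof}

\subsection{The action on a bump}
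Keep $x\in K$ fixed. For $s_p\in L^2(X,L^p)$ and $w\in L^2(T_xX)$, write
\[
s_p\lto w\quad\text{if}\quad\|s_p-J_{p,x}w\|\to0\text{ as }p\to\infty.
\]
Put $f_p=\sqrt p\,(f-f(x))$. The substitution $Y=Z/\sqrt p$ and dominated convergence give the following facts.
\begin{enumerate}
\item[(a)] $\|J\|\le C$, and $s_p\lto w$ implies $\|s_p\|\to\|w\|$.
\item[(b)] If $s_p\lto w$, and $h$ is a bounded Borel function on $X$ that is continuous at $x$, then $hs_p\lto h(x)w$.
\item[(c)] For a Schwartz function $w$, we have $\|f_pJw\|\le C\|w\|_*$ and $f_pJw\lto\ell w$.
\item[(d)] For a Schwartz function $w$, the section $r_p(w)=\sqrt p\,(HJ-J\cH)w$ satisfies $\|r_p(w)\|\le C\|w\|_*$, and $r_p(w)\lto w'$ for some $w'\in L^2(T_xX)$.
\end{enumerate}

Only (d) needs a computation. In the radial trivialization,
\[
\nabla^L=d-i\sum_{j,k}A_{kj}(Y)Y_k\,dY_j,\qquad A_{kj}(Y)=\int_0^1\tau\,\bB_{\tau Y}(\partial_k,\partial_j)\,d\tau.
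\]
With $t=p^{-1/2}$ and $Y=tZ$, the operator $H$ becomes
\[
-\frac1{\kappa(tZ)}\sum_{j,k}D_j\,(\kappa g^{jk})(tZ)\,D_k+V(tZ),\qquad D_j=\partial_{Z_j}-i\sum_kA_{kj}(tZ)Z_k,
\]
which is $\cH$ at $t=0$. Consequently,
\[
r_p(w)(tZ)=p^{n/2}\sum_{|\mu|,|\nu|\le2}t^{-1}h_{\mu\nu}(t,tZ)\,Z^\mu\partial^\nu w(Z),
\]
where the functions $h_{\mu\nu}(t,Y)$ are smooth, vanish for $|Y|\ge2r$, and satisfy $h_{\mu\nu}(0,0)=0$. Their first derivatives are bounded for $0\le t\le1$, uniformly in $x\in K$, because the orthonormal frames over $K$ form a compact set. So $t^{-1}h_{\mu\nu}(t,tZ)$ is bounded by $C(1+|Z|)$ and converges pointwise as $t\to0$. This proves (d).

\begin{prop}\label{p:local}
For fixed $\delta$ and $x\in K$,
\[
PfJ\phi\lto f(x)\cP\phi,\qquad\sqrt p\,[f,P]J\phi\lto[\ell,\cP]\phi.
\]
The norms of both sequences are at most $C_\delta$.
\end{prop}

\begin{proof}
Call a function $F$ on $\RR$ admissible if it is bounded, Borel, and smooth near $\Sigma_x$. For such $F$ and $\Lambda=\Lambda_\bk(x)$, the divided difference
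\[
F_\bk(\lambda)=\frac{F(\lambda)-F(\Lambda)}{\lambda-\Lambda},\qquad F_\bk(\Lambda)=F'(\Lambda),
\]
is again admissible. Since $F(H)=F(\Lambda)+F_\bk(H)(H-\Lambda)$, we have the exact formula
\begin{equation}\label{e:key}
\big(F(H)J-JF(\cH)\big)u_{\bk,\bl}=p^{-1/2}F_\bk(H)\,r_p(u_{\bk,\bl}).
\end{equation}
By (d), the uniformly bounded operators $F(H)J-JF(\cH)$ tend to zero on each basis vector, hence on every vector. So, for admissible $F$,
\begin{equation}\label{e:calculus}
s_p\lto w\quad\Longrightarrow\quad F(H)s_p\lto F(\cH)w.
\end{equation}

Now take $F=1_I$, which is admissible because $x\in U$. The claims about $PfJ\phi$ follow from (a), (b) and \eqref{e:calculus}. For the commutator, sum \eqref{e:key} over the expansion of $\phi$:
\[
q_p:=\sqrt p\,(PJ-J\cP)\phi=\sum_\bk\gamma_\bk F_\bk(H)\,r_p(u_{\bk,\bk}).
\]
Here $|F_\bk|\le\operatorname{dist}(\Sigma_x,\{\alpha,\beta\})^{-1}\le C$, because $K$ is a compact subset of $U$. By (d) and \eqref{e:summable}, the series converges absolutely and uniformly in $p$, and $\|q_p\|\le C_\delta$. Each term has a limit in the sense of $\lto$, by (d) and by \eqref{e:calculus} applied to $F_\bk$. So $q_p$ has such a limit too. Whatever this limit is, (b) gives $(f-f(x))q_p\lto0$. Finally,
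\[
\sqrt p\,[f,P]J\phi=[f_p,P]J\phi=f_pJ\cP\phi-Pf_pJ\phi+(f-f(x))q_p.
\]
By (c) and \eqref{e:calculus}, the right-hand side $\lto\ell\cP\phi-\cP\ell\phi$. By (c) and \eqref{e:summable}, its norm is at most $C_\delta$.
\end{proof}

\section{Proofs of the main results}\label{s4}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $f\in C_c^1(U,\RR)$ and $K=\supp f$. Recall that $\rho\,dv_X=(2\pi)^{-n}\Omega_\bB$.

\emph{The expectation.} Take $T=p^{-n/2}Pf$ in Lemma~\ref{l:test}. Then $\|T1_K\|_2^2=p^{-n}\EE[\cN_p[f^2]]$, and Lemma~\ref{l:sum} gives
\[
\bigg|\big(p^{-n}\EE[\cN_p[f^2]]\big)^{1/2}-\Big(\int_K\|PfJ_{p,x}\phi\|^2dv_X(x)\Big)^{1/2}\bigg|\le C\delta.
\]
Let $p\to\infty$, using Proposition~\ref{p:local}, (a) and dominated convergence. Then let $\delta\to0$, using Lemma~\ref{l:model}. This proves \eqref{e:mean} for $f^2$.

If $h\in C_c^1(U,\RR)$ equals $1$ on $K$, then $4f=(f+h)^2-(f-h)^2$. So \eqref{e:mean} holds on $C_c^1(U,\RR)$. By \eqref{e:E} and \eqref{e:diag}, the functionals $p^{-n}\EE[\cN_p[\,\cdot\,]]$ are defined and uniformly bounded on $L^1(X)$. In particular, the limit density $\rho|\cK_I|$ is bounded on $U$, and \eqref{e:mean} extends to $L^1(U)$ by density.

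\emph{The variance.} Let $\omega$ be the function equal to $1$ on $K$ and to $\sqrt2$ elsewhere, and take $T=p^{(1-n)/2}\omega[f,P]$. The kernel of $[f,P]$ has symmetric modulus and vanishes when both of its arguments lie outside $K$. Hence $\|\omega[f,P]1_K\|_2=\|[f,P]\|_2$, and by \eqref{e:V}
\[
y_p:=\|T1_K\|_2=\big(2p^{1-n}\VV[\cN_p[f]]\big)^{1/2}<\infty.
\]
Lemma~\ref{l:sum} gives $\|H^{1/2}T^*\|_2\le C(y_p+1)$. Therefore, by Lemma~\ref{l:test},
\begin{equation}\label{e:absorb}
|y_p-z_{p,\delta}|\le C\delta(y_p+1),
\end{equation}
where
\[
z_{p,\delta}=\Big(\int_K\big\|\omega\sqrt p\,[f,P]J_{p,x}\phi\big\|^2dv_X(x)\Big)^{1/2}.
\]
By Proposition~\ref{p:local}, the integrand is at most $C_\delta$ and tends to $\|[\ell,\cP]\phi\|^2$ at every $x\in K$. The weight $\omega$ does not affect this limit. At interior points of $K$ this follows from (b), and at boundary points $df(x)=0$, so the limit is zero. Dominated convergence and Lemma~\ref{l:model} now give
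\[
\lim_{\delta\to0}\lim_{p\to\infty}z_{p,\delta}^2=\frac1{(2\pi)^n}\int_U|df|_I^2\,\Omega_\bB.
\]
For $C\delta<1$, inequality \eqref{e:absorb} says that
\[
\frac{z_{p,\delta}-C\delta}{1+C\delta}\le y_p\le\frac{z_{p,\delta}+C\delta}{1-C\delta}.
\]
So $y_p^2$ converges to the same limit, which is \eqref{e:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lln}]
Formula \eqref{e:mean} with $f=1$ gives
\begin{equation}\label{e:rank}
N_p\sim\frac{p^n}{(2\pi)^n}|\cK_I|\Vol_\bB(X).
\end{equation}
By \eqref{e:mean} again, the expectation of $\cN_p[f]/N_p$ has the stated limit. By \eqref{e:V}, its variance is at most $\|fP\|_2^2/N_p^2\le\|f\|_\infty^2/N_p$, which tends to zero. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Let $v_p$ and $W_p$ be the quantities of Lemma~\ref{l:laplace} for $P_{p,I}$. By \eqref{e:var}, $p^{1-n}v_p\to\sigma_f^2$. Applying \eqref{e:var} to $f\pm f^3$ and to $f^2$, and using the chain rule, we get
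\[
p^{1-n}W_p\to\frac1{2(2\pi)^n}\int_U(8\cdot3f^2-6\cdot4f^2)\,|df|_I^2\,\Omega_\bB=0.
\]
For fixed $\tau\in\RR$, take $t=\tau p^{(1-n)/2}$ in Lemma~\ref{l:laplace}. Since $|t|\le|\tau|$, the error is $O(p^{1-n}\sqrt{v_pW_p})=o(1)$. So the Laplace transform of $p^{(1-n)/2}(\cN_p[f]-\EE[\cN_p[f]])$ tends to $e^{\tau^2\sigma_f^2/2}$ at every real $\tau$. This implies convergence in distribution. The second statement follows from \eqref{e:rank}.
\end{proof}

\section{Some remarks on the formula \eqref{e:var}}\label{s5}

Expanding the square in \eqref{e:alpha} gives
\[
\alpha_m=\sum_{\bk\in\cK_I}(2k_m+1)-2\sum_{\bk:\ \bk,\,\bk+\epsilon_m\in\cK_I}(k_m+1).
\]
In \cite{Kor26}, $\alpha_m$ is defined as $\sum_{\bk',\bk''\in\cK_I}I_m(\bk',\bk'')$, where the only non-zero values of $I_m$ are
\[
I_m(\bk,\bk)=2k_m+1,\qquad I_m(\bk,\bk+\epsilon_m)=I_m(\bk+\epsilon_m,\bk)=-(k_m+1).
\]
The two definitions therefore agree.

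Formula \eqref{e:alpha} counts, with weights, the lattice edges in direction $\epsilon_m$ that leave $\cK_I$. Split $\cK_I$ into maximal segments in that direction. A segment $i\le k_m\le j$ has $j-i+1$ points and contributes $j+i+1$ to $\alpha_m$. In particular, $\cK_I=\{\bk\}$ gives $\alpha_m=2k_m+1$. In general $\alpha_m\ge|\cK_I|$, with equality exactly when every segment starts at $0$.

Equality holds for all $m$ if $\alpha<\Lambda_0(x)$, that is, if all the levels below $\beta$ are filled. In that case
\[
|df(x)|_I^2=|\cK_I(x)|\sum_{m=1}^n\frac{df(e_{2m-1})^2+df(e_{2m})^2}{a_m(x)}.
\]
For $a_1=\dots=a_n$, this formula was obtained in \cite[Section 5]{Kor26}.

\end{document}
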